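\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}

\title{The worst-case size of accurate triangular approximate inverses of M-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a non-singular M-matrix of order $n$, or a singular irreducible one. We ask how many nonzeros triangular factors $L$ and $U$ need if $LAU$ is to lie within $\eps$ of $I$, respectively $\diag(I,0)$, in the spectral norm. We show that after a symmetric permutation there are always non-negative factors with $O(\eps^{-1}n^{3/2}\log^{9/2}n)$ nonzeros, with $L=U^T$ if $A$ is symmetric. The bound depends neither on the graph nor on the condition number of $A$. For factorizations with $L=U^T$ we prove a worst-case lower bound of order $\min\{n^2,\eps^{-1}n^{3/2}\}$, valid in every ordering. It holds for non-negative $U$ if $\eps\le1/4$, and for all real $U$ if $\eps\le1/(6\log_2n)$. At fixed $\eps$ the sign condition is essential: for symmetric $A$ and every $\gamma>0$, a factor with entries of both signs needs only $O(n^{1+\gamma})$ nonzeros. The upper bounds are existence results and do not address the setup cost.
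\end{abstract}

\noindent{\bf AMS:} 65F08, 65F10, 65F50, 15B48, 60J10

\section{Introduction}

Let
\[
Ax=b
\]
be a linear system whose matrix is an M-matrix. Singular irreducible matrices of this kind occur as generators of Markov chains and as graph Laplacians. A factorized approximate inverse of $A$ is a pair of sparse triangular matrices $L$ and $U$ for which $LAU$ is close to a diagonal matrix. It is applied by two matrix-vector products, without any triangular solve. The best known constructions are the FSAI method of Kolotilina and Yeremin \cite{KY} and the AINV method \cite{BMT}, which was applied to Markov chains in \cite{BT02}.

Bick and Nabben \cite{BN} recently extended FSAI to singular irreducible M-matrices. Under a mild condition on the pattern they show that the factors exist and are non-negative, and that the preconditioned matrix is again a singular M-matrix. For the largest admissible pattern they obtain a $(1,2)$-inverse of $A$. That pattern has about $n^2/2$ entries. This leaves the question on which the value of such preconditioners depends: how many entries does it take to come close to the exact factors?

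Several related questions have been answered. Laplacians have sparse approximate Cholesky and LU factorizations \cite{LPS,KS,C18}, but these approximate $A$ itself and are applied by substitution. The inverse of a symmetric diagonally dominant matrix can be approximated by a chain of sparse matrices whose length grows with the condition number \cite{PS}. Sch\"afer, Sullivan and Owhadi \cite{SSO} obtain accurate sparse Cholesky factors of Green's matrices, for elliptic operators of sufficiently high order and evenly distributed points. Orderings that reduce the fill in inverse factors are studied in \cite{BT00,BrT}, and spectral criteria for the entries on a fixed pattern in \cite{Br}. For general M-matrices we know of no published bound of order $o(n^2)$ for accurate triangular inverse factors.

Here we prove three results. Accuracy $\eps$ means that $LAU$ is within $\eps$ of $I$ in the spectral norm, or of $\diag(I,0)$ in the singular irreducible case. A symmetric permutation of $A$ is allowed.
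\begin{enumerate}
\item[(1)] Every non-singular or singular irreducible M-matrix has non-negative triangular factors of accuracy $\eps$ with $O(\eps^{-1}n^{3/2}\log^{9/2}n)$ nonzeros. For symmetric matrices $L=U^T$ (Theorem \ref{th:upper} and Corollary \ref{co:upper}).
\item[(2)] For the Laplacian of the complete graph, a factorization with $L=U^T$ and accuracy $\eps$ needs a constant times $\min\{n^2,\eps^{-1}n^{3/2}\}$ nonzeros. This holds if $U\ge0$ and $\eps\le1/4$, and for arbitrary signs if $\eps\le1/(6\log_2n)$ (Theorem \ref{th:lower}).
\item[(3)] For fixed $\eps,\gamma>0$, every symmetric matrix as in (1) has a triangular factor of accuracy $\eps$ with $O(n^{1+\gamma})$ nonzeros, if both signs are allowed (Theorem \ref{th:signed}).
\end{enumerate}
Thus, for symmetric factorizations with a non-negative factor, the worst-case size is determined up to logarithms in both $n$ and $\eps\le1/4$. By (3), non-negativity costs a factor $n^{1/2-o(1)}$ in the worst case at fixed accuracy $\eps\le1/4$. The entries of our factors are not those given by the FSAI equations, and we make no claim about the cost of finding them.

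The proofs use several known ideas. Random elimination orders appear in \cite{KS}, and random walks were used to build incomplete factorizations in \cite{QS}. Proposition \ref{pr:local} is a discrete relative of the walk on spheres \cite{Mu}. For (3) we use the diagonally dominant blocks of \cite{LPS}, column sampling as in \cite{SS}, entry sampling as in \cite{C17}, and the sign argument of \cite{KY,BN}. Both (2) and (3) rest on the logarithmic growth of triangular truncation \cite{KP}, whose effect on Cholesky factors is discussed in \cite{EM}.

Section 2 collects facts about M-matrices and two tail bounds. Section 3 describes the exact factors and shows that a permutation is needed. The main results are proved in Section 4, and Section 5 gives two examples.

\section{M-matrices and random walks}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $|X|$ for the entrywise absolute value, $\nnz X$ for the number of nonzeros, and $\one$ for the vector of ones. The entries of a vector $f$ are $f(x)$. Scalar functions and the relation $\le$ act entrywise, while $\preceq$ is the semidefinite order. For positive definite $B$ let $\|X\|_B=\|B^{1/2}X\|$. Throughout,
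\[
\ell=1+\ln n .
\]
In the upper bounds we may assume that $n$ is large, since otherwise the exact factors will do.

\begin{definition}
An M-matrix is a matrix $aI-P$ with $P\ge0$ and with $a$ at least the spectral radius of $P$. We call it \emph{dominant} if it is non-singular and all its row and column sums are non-negative.
\end{definition}

The following facts are standard \cite{BP}. A non-singular M-matrix $B$ has $B^{-1}\ge0$. Hence $\diag(B^{-T}\one)\,B\,\diag(B^{-1}\one)$ is dominant, and this scaling preserves symmetry. Principal submatrices and Schur complements of dominant matrices are dominant. A singular irreducible M-matrix has positive left and right null vectors, and its proper principal submatrices are non-singular M-matrices.

Let $B$ be dominant of order $n$. For an index set $\Omega$ let $G_\Omega$ be the inverse of the principal submatrix $B_\Omega$, padded with zeros. For $z\in\Omega$ put
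\[
c_{\Omega,z}=1/(G_\Omega)_{zz},\qquad u_{\Omega,z}=c_{\Omega,z}\,G_\Omega e_z ,
\]
and let $u_{\Omega,z}=0$ for $z\notin\Omega$. Consider the walk that moves from $x$ to $y\ne x$ with probability $-b_{xy}/b_{xx}$ and stops with the remaining probability. Then $u_{\Omega,z}(x)$ is the probability that the walk from $x$ reaches $z$ without visiting an index outside $\Omega$. In particular $0\le u_{\Omega,z}\le\one$. A star denotes the same objects for $B^T$. The definition gives
\begin{equation}\label{eq:dual}
c_{\Omega,z}\,u_{\Omega,v}(z)=c_{\Omega,v}\,u^*_{\Omega,z}(v),\qquad v,z\in\Omega .
\end{equation}
For a vector $g$ supported in $\Omega$ we define
\[
[g]_\Omega=\sum_{x\in\Omega}|(Bg)(x)| .
\]

\begin{lemma}\label{le:cut}
Let $z\in\Omega$, $u=u_{\Omega,z}$, $c=c_{\Omega,z}$ and $a\ge0$. Then $B\min(u,a)\ge0$ on $\Omega$, and $B(u-a)_+\le0$ at every index other than $z$. Moreover
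\[
[\min(u,a)]_\Omega\le c,\qquad [(u-a)_+]_\Omega\le2c .
\]
\end{lemma}

\begin{proof}
On $\Omega$ we have $Bu=ce_z$. Let $g=\min(u,a)$ and $x\in\Omega$. If $u(x)\le a$, then $g\le u$ with equality at $x$, so $(Bg)(x)\ge(Bu)(x)\ge0$. Otherwise $g\le a\one$ with equality at $x$, so $(Bg)(x)\ge a(B\one)(x)\ge0$. Since $B_\Omega$ has non-negative column sums, $[g]_\Omega=\one^TB_\Omega g\le\one^TB_\Omega u=c$. The remaining claims follow because $(u-a)_+=u-g$ is non-negative and vanishes outside $\Omega$.
\end{proof}

We need two tail bounds. The first is the matrix Bernstein inequality \cite[Theorem 1.6]{Tr}, applied to the centered summands.

\begin{theorem}\label{th:bern}
Let $X_i$ be finitely many independent random $d_1\times d_2$ matrices with $\|X_i\|\le a$. Suppose that $\sum_i\E X_iX_i^T$ and $\sum_i\E X_i^TX_i$ have norm at most $v$. Then
\[
\Pr\Big(\Big\|\sum_i(X_i-\E X_i)\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(\frac{-t^2}{2v+4at/3}\Big).
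\]
\end{theorem}

All our dimensions are $O(n)$. The deviation is then $O(\sqrt{v\ell}+a\ell)$ with probability at least $1-n^{-5}$.

\begin{lemma}\label{le:chern}
Let $X_1,X_2,\dots\in[0,a]$ be a finite adapted sequence whose conditional means $\E_{t-1}X_t$ always sum to at most $\mu$. Then $\sum_tX_t\le2\mu+5a\ell$ with probability at least $1-n^{-5}$.
\end{lemma}

\begin{proof}
Since $e^x\le1+2x$ on $[0,1]$, the sequence $\exp\big(\sum_{t\le j}(X_t-2\E_{t-1}X_t)/a\big)$ is a supermartingale. Now apply Markov's inequality.
\end{proof}

\section{Factorized approximate inverses}

Let $B$ be dominant. If the pattern of column $k$ is $\Omega$, then FSAI takes $G_\Omega e_k$ as that column of the upper factor. The complete pattern is $\Omega_k=\{1,\dots,k\}$. We abbreviate
\[
u_{k,z}=u_{\Omega_k,z},\qquad c_{k,z}=c_{\Omega_k,z},\qquad h_k=u_{k,k},\qquad c_k=c_{k,k}.
\]
The matrices $H=[h_1,\dots,h_n]$ and $H^*=[h_1^*,\dots,h_n^*]$ are unit upper triangular. With $C=\diag(c_1,\dots,c_n)$ we have $(H^*)^TBH=C$. So the \emph{exact factors}
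\[
U_0=HC^{-1/2},\qquad L_0=C^{-1/2}(H^*)^T
\]
satisfy $L_0BU_0=I$.

The singular case reduces to the non-singular one. Let $A$ be a singular irreducible M-matrix of order $n+1$, let $B$ be its leading block of order $n$, and let $L_B,U_B$ be triangular factors for $B$. Border $U_B$ by a zero row and take a positive right null vector of $A$ as last column. Border $L_B$ in the same way with a positive left null vector as last row. The resulting triangular matrices satisfy
\begin{equation}\label{eq:border}
LAU=\diag(L_BBU_B,\,0).
\end{equation}
With $D^-=\diag(I,0)$ we get $UD^-L=\diag(U_BL_B,0)$. For exact factors this is $\diag(B^{-1},0)$, the $(1,2)$-inverse obtained in \cite{BN}.

Can the exact factors always be replaced by sparse ones? If the ordering is prescribed, they cannot, even for tridiagonal matrices.

\begin{example}
Define the symmetric dominant matrix $B$ by
\[
f^TBf=\sum_{i=1}^n9^{-i}\big(f(i)-f(i+1)\big)^2,\qquad f(n+1)=0 .
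\]
Let $U$ be upper triangular with $\|U^TBU-I\|\le1/2$. The triangular matrix with entries $Q_{ik}=3^{-i}(U_{ik}-U_{i+1,k})$ satisfies $Q^TQ=U^TBU$. Hence $|Q_{ik}|\le\sqrt3\,|Q_{kk}|$, and for $i<k$
\[
|U_{ik}-U_{kk}|\le\sqrt3\,|U_{kk}|\sum_{j\ge1}3^{-j}<|U_{kk}| .
\]
So the upper triangle of $U$ is full.
\end{example}

We will therefore choose the ordering. One measure of its quality is
\[
\rho=\text{the largest row sum of $H$ and $H^*$}.
\]
The next lemma turns entrywise information into spectral bounds. It needs no symmetry.

\begin{lemma}\label{le:schur}
Let $g_i\ge0$ be supported in $\Omega_{k_i}$, and let $a_i>0$ satisfy $[g_i]_{\Omega_{k_i}}\le a_i$. If $\sum_ig_i\le b\one$, then the matrix with columns $U_0^{-1}g_i/\sqrt{a_i}$ has squared norm at most $2\rho b$.
\end{lemma}

\begin{proof}
The unit upper triangular matrix $H^{-1}=C^{-1}(H^*)^TB$ has non-positive off-diagonal entries and non-negative row sums. So its absolute row sums are at most $2$. The vectors $d_i=|H^{-1}g_i|$ therefore satisfy $\sum_id_i\le2b\one$. Moreover $d_i$ is supported in $\Omega_{k_i}$, and
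\[
\sum_xc_xd_i(x)\le\sum_{x\le k_i}\sum_{y\le x}h_x^*(y)\,|(Bg_i)(y)|\le\rho a_i .
\]
Since $U_0^{-1}=C^{1/2}H^{-1}$, the Cauchy--Schwarz inequality gives
\[
\Big\|\sum_i\frac{t_i}{\sqrt{a_i}}U_0^{-1}g_i\Big\|^2\le2b\sum_xc_x\sum_i\frac{t_i^2}{a_i}d_i(x)\le2\rho b\sum_it_i^2
\]
for all real $t_i$.
\end{proof}

\section{Main results}

\subsection{Non-negative factors}

We keep the last $q$ columns of $U_0$. Every other column is written as a sum of local pieces, and these pieces are sampled. The variance is small if the walk belonging to a column visits few indices, and if no region is visited by too many of these walks. We first construct an ordering with both properties.

\begin{proposition}\label{pr:order}
Let $B$ be dominant and $1\le q\le n$. There is an ordering for which $\rho=O(\ell^2)$ and the numbers $m_{kz}=u^*_{k,z}(k)$ satisfy
\begin{equation}\label{eq:load}
\sum_zm_{kz}\le\Delta\quad(k\le n-q),\qquad \sum_{k\le n-q}\sum_zm_{kz}\,u_{k,z}\le\Delta\one .
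\end{equation}
Here $\Delta=C_0n\ell^3/q$ with an absolute constant $C_0\ge1$. In the same ordering, \eqref{eq:load} also holds for $B^T$.
\end{proposition}

\begin{proof}
List the indices visited by the walk from $v$ in the order of their first visits. The rank of $z$ is its position in this list, and is infinite if $z$ is not visited. Let $K_{vz}$ be the expected reciprocal rank of $z$. The row sums of $K$ and $K^*$ are at most $\ell$. Let $w^T$ be the probability vector proportional to
\[
\one^T\sum_{i\ge0}\Big(\frac{K+K^*}{4\ell}\Big)^i .
\]
The entries of this sum are at least $1$ and add up to at most $2n$. Hence
\begin{equation}\label{eq:w}
w\ge\frac1{2n}\one,\qquad w^T(K+K^*)\le4\ell\,w^T .
\end{equation}

Draw indices $v_1,\dots,v_T$ independently from $w$, where $T=\lfloor20n\ell\rfloor$. With probability $1-o(1)$ every index is drawn. Number the indices in the reverse order of their first appearance. Let $V_t$ be the complement of $\{v_1,\dots,v_{t-1}\}$. If $v_t\in V_t$ receives the number $k$, then $V_t=\Omega_k$ and $t\ge n-k+1$.

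Put $\mu_t=20\ell/t\ge1/n$. Call $t$ \emph{good} if the following holds for the walks of $B$ and $B^T$ and for every starting index: with probability at least $1-n^{-2}$, the indices visited before the walk leaves $V_t$ have $w$-mass less than $\mu_t$. This property depends only on $v_1,\dots,v_{t-1}$. For a fixed trajectory, the shortest initial segment of mass at least $\mu_t$, if there is one, lies in $V_t$ with probability at most $e^{-\mu_t(t-1)}\le n^{-10}$. (For $t=1$ there is no such segment.) By Markov's inequality and a union bound, all $t\le T$ are good with probability $1-o(1)$.

Let $t$ be good. Then for every $x$
\begin{equation}\label{eq:range}
\sum_zw(z)\,u_{V_t,z}(x)\le\mu_t+n^{-2}\le2\mu_t .
\end{equation}
A set of mass less than $\mu_t$ has at most $2n\mu_t$ elements. So $u_{V_t,z}(v)\le2n\mu_tK_{vz}+n^{-2}$, and \eqref{eq:w} gives
\begin{equation}\label{eq:visit}
\sum_vw(v)\,u_{V_t,z}(v)\le10n\ell\mu_t\,w(z).
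\end{equation}
Both inequalities also hold with $u^*$.

Fix $x$. We apply Lemma \ref{le:chern} to two sequences, both set to zero when $t$ is not good. The first is $u_{V_t,v_t}(x)\in[0,1]$. By \eqref{eq:range} its conditional mean is at most $2\mu_t$, so its sum is $O(\ell^2)$. This sum is row sum $x$ of $H$. The second sequence is
\[
X_t=\sum_zu^*_{V_t,z}(v_t)\,u_{V_t,z}(x),\qquad t>q .
\]
By \eqref{eq:w} and \eqref{eq:range},
\[
X_t\le\sum_zu^*_{V_t,z}(v_t)\le4n\mu_t\le80n\ell/q ,
\]
which also proves the first part of \eqref{eq:load}. By \eqref{eq:visit} for $u^*$ and \eqref{eq:range}, the conditional mean of $X_t$ is at most $20n\ell\mu_t^2$. Hence $\sum_{t>q}X_t=O(n\ell^3/q)$, which is the second part of \eqref{eq:load}. A union bound over $x$ and over $B$ and $B^T$ completes the proof.
\end{proof}

Next we define the local pieces. Let $\lambda=4\ell$, and let $\vartheta\in[0,1/2]$ be a random threshold with $\Pr(\vartheta<t)=e^{-\lambda(1/2-t)}$ for $0<t\le1/2$. Put
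\[
\varphi(t)=\E(t-\vartheta)_+=\int_0^t\Pr(\vartheta<r)\,dr .
\]
Integration shows that, for $0\le t\le1$,
\begin{equation}\label{eq:phi}
\varphi(t)\le t,\qquad\varphi(1)\ge\tfrac12,\qquad\Pr(\vartheta<t)\le\lambda\varphi(t)+n^{-2}.
\end{equation}

\begin{proposition}\label{pr:local}
For every $k$ there are numbers $y_{kz}$ with
\[
h_k=\sum_{z\le k}y_{kz}\,\varphi(u_{k,z}),\qquad0\le y_{kz}\le2h_k(z)=\frac{2c_km_{kz}}{c_{k,z}} .
\]
\end{proposition}

\begin{proof}
Work on $\Omega_k$. Let $W$ and $\Phi$ have the columns $u_{k,z}$ and $\varphi(u_{k,z})$. The columns of $W-\Phi$ are $\E\min(u_{k,z},\vartheta)$, so $B_{\Omega_k}(W-\Phi)\ge0$ by Lemma \ref{le:cut}. Since $B_{\Omega_k}W$ is a positive diagonal matrix, $W=\Phi+WN$ with $N\ge0$. Thus for every $j$
\[
W=\Phi(I+N+\dots+N^{j-1})+WN^j .
\]
As $\Phi\ge I/2$, the partial sums are bounded by $2W$. So the series converges, and $W=\Phi\sum_iN^i$. Take column $k$ and use \eqref{eq:dual}.
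\end{proof}

We can now prove the upper bound.

\begin{theorem}\label{th:upper}
Let $B$ be dominant of order $n$ and let $0<\eps<1$. After a symmetric permutation there are a non-negative upper triangular $U$ and a non-negative lower triangular $L$ with
\[
\|U_0^{-1}U-I\|\le\eps,\qquad\|LL_0^{-1}-I\|\le\eps .
\]
Each row of $U$ and each column of $L$ has $O(\eps^{-1}\sqrt n\,\ell^{9/2})$ nonzeros, with an absolute constant. If $B$ is symmetric, one can take $L=U^T$.
\end{theorem}

\begin{proof}
Use the ordering of Proposition \ref{pr:order} with $q=\min\{n,\lceil\eps^{-1}\sqrt n\,\ell^{9/2}\rceil\}$. It suffices to construct $U$, since the same construction for $B^T$ gives $L^T$. The last $q$ columns of $U$ are those of $U_0$. From now on $z\le k\le n-q$.

Put $\Gamma=64\rho\Delta^2/\eps^2$ and discard all pairs $(k,z)$ with $c_{k,z}>\Gamma c_k$. Let $f_k$ be the sum of the discarded terms $y_{kz}\varphi(u_{k,z})$ of $h_k$. Lemma \ref{le:cut}, Proposition \ref{pr:local} and \eqref{eq:load} give
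\[
[f_k]_{\Omega_k}\le4\Delta c_k,\qquad\sum_kf_k\le\frac{2\Delta}{\Gamma}\one .
\]
By Lemma \ref{le:schur}, the matrix with columns $U_0^{-1}f_k/\sqrt{c_k}$ has squared norm at most $16\rho\Delta^2/\Gamma=\eps^2/4$.

For each remaining pair make $M$ independent trials. A trial succeeds with probability $y_{kz}/2\le1$. In that case draw a new threshold $\vartheta$, and add the vector
\[
\frac{2}{M\sqrt{c_k}}\,g_{kz},\qquad g_{kz}=(u_{k,z}-\vartheta)_+ ,
\]
to column $k$, which starts as zero. The resulting $U$ is non-negative and upper triangular. The mean of column $k$ is $(h_k-f_k)/\sqrt{c_k}$, so $\|U_0^{-1}\E U-I\|\le\eps/2$.

Let $X$ be the contribution of one trial to $U_0^{-1}U$. Lemmas \ref{le:cut} and \ref{le:schur} give $\|U_0^{-1}g_{kz}\|^2\le4\rho c_{k,z}$. Hence
\[
\|X\|\le\frac{4\sqrt{\rho\Gamma}}{M}=\frac{32\rho\Delta}{M\eps}.
\]
The sum of $\E X^TX$ over all trials is diagonal, and its entry $k$ is at most
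\[
\frac{8\rho}{M}\sum_z\frac{y_{kz}c_{k,z}}{c_k}\le\frac{16\rho\Delta}{M}.
\]
For the other second moment, Proposition \ref{pr:local} gives
\[
\sum\E XX^T\preceq\frac8M\,\E\sum_{m_{kz}>0}\frac{(U_0^{-1}m_{kz}g_{kz})(U_0^{-1}m_{kz}g_{kz})^T}{2m_{kz}c_{k,z}}\preceq\frac{16\rho\Delta}{M}\,I .
\]
The last step is Lemma \ref{le:schur} for fixed thresholds, since $\sum m_{kz}g_{kz}\le\Delta\one$ by \eqref{eq:load}. Take $M=\lceil C_1\rho\Delta\ell/\eps^2\rceil$ with a large absolute constant $C_1$. By Theorem \ref{th:bern}, $\|U_0^{-1}(U-\E U)\|\le\eps/2$ with probability $1-o(1)$.

It remains to count the nonzeros. By \eqref{eq:phi}, the expected number of trials that put an entry into row $x$ is at most
\[
\frac M2\sum_{k,z}y_{kz}\big(\lambda\varphi(u_{k,z}(x))+n^{-2}\big)\le\frac M2(\lambda\rho+2).
\]
By Lemma \ref{le:chern}, with probability $1-o(1)$ every row of $U$ has at most
\[
q+O(M\rho\ell)=q+O\Big(\frac{n\ell^9}{q\eps^2}\Big)
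\]
nonzeros. This is $O(q)$ if $q<n$, and for $q=n$ the claim is trivial.
\end{proof}

\begin{corollary}\label{co:upper}
Let $0<\eps<1$. Let $A$ be a non-singular M-matrix of order $n$, or a singular irreducible M-matrix of order $n+1$. After a symmetric permutation there are non-singular, non-negative triangular factors with $O(\eps^{-1}n^{3/2}\ell^{9/2})$ nonzeros such that
\[
\|LAU-I\|\le\eps,\qquad\text{respectively}\qquad\|LAU-\diag(I,0)\|\le\eps .
\]
If $A$ is symmetric, one can take $L=U^T$.
\end{corollary}

\begin{proof}
For a dominant matrix apply Theorem \ref{th:upper} with $\eps/3$ and use $LBU=(LL_0^{-1})(U_0^{-1}U)$. Positive diagonal scalings can be absorbed into the factors. The singular case follows from \eqref{eq:border}.
\end{proof}

\subsection{A lower bound}

Let $N=n+1$. The matrix $I-\frac1N\one\one^T$ of order $N$ is a multiple of the Laplacian of the complete graph. An upper triangular factor of accuracy $\eps$ for this matrix contains one for its leading block of order $n$. So it suffices to consider that block, which is the same in every ordering.

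\begin{theorem}\label{th:lower}
Let $B=I-\frac1N\one\one^T\in\R^{n\times n}$ and $0<\eps\le1/4$. Let $U$ be real upper triangular with $\|U^TBU-I\|\le\eps$. Then, with an absolute constant $c>0$,
\[
\nnz U\ge c\,n\min\big\{n,\ \sqrt n/\eps,\ 2^{1/(6\eps)}\big\}.
\]
If $U\ge0$, or if $\eps\le1/(6\log_2n)$, then $\nnz U\ge c\min\{n^2,n^{3/2}/\eps\}$.
\end{theorem}

\begin{proof}
Let $\one_{<k}$ be the indicator vector of $\{1,\dots,k-1\}$. One checks that
\[
h_k=e_k+\frac{\one_{<k}}{N-k+1},\qquad c_k=\frac{N-k}{N-k+1}\ge\frac12 .
\]
So the column sums $\tau_k$ of $U_0$ satisfy
\begin{equation}\label{eq:tau}
\tau_k^2=\frac{N^2}{(N-k)(N-k+1)},\qquad\sum_{k\le N-j}\tau_k^2=\frac{N^2}{j}-N .
\end{equation}
The matrix $Q=U_0^{-1}U$ is upper triangular with $\|Q^TQ-I\|\le\eps$. Hence $3/4\le Q_{kk}^2\le5/4$ and $3/4\le U_{kk}^2\le3$. Split the indices into an initial and a final interval. Then $Q_{11}^TQ_{11}$ and $Q_{11}^TQ_{12}$ are blocks of $Q^TQ$, so
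\begin{equation}\label{eq:corner}
\|Q_{12}\|\le\eps/\sqrt{1-\eps}\le\sqrt2\,\eps .
\end{equation}

Write $\nnz U=sn$, where $s\ge1$, and put $m=\lceil64s\rceil$. We may assume $m\le N/4$. Let $s_k$ be the number of nonzeros in column $k$ of $U$, and let $t_k$ be the sum of that column. Split $\{1,\dots,N-m\}$ into the set $\mathcal D$ where $s_k>N/2$ and its complement $\mathcal S$. Then $|\mathcal D|\le2s\le m/32$. We estimate $\Sigma=\sum_{k\in\mathcal S}t_k^2$ from both sides.

\emph{Upper estimate.} Let $k\in\mathcal S$, and let $g$ be column $k$ of $U$ with its diagonal entry removed. Then $g=U_{kk}\one_{<k}/(N-k+1)+r$, where $\|r\|_B\le\sqrt2\,\eps$ by \eqref{eq:corner}. Since $\|\one_{<k}\|_B^2\le N-k+1$, we get $\|g\|_B^2\le6/m+4\eps^2$. Moreover $(\one^Tg)^2\le s_k\|g\|^2$, and therefore $\|g\|_B^2\ge\|g\|^2/2$. It follows that $t_k^2\le6+4s_k(6/m+4\eps^2)$. Summing over $\mathcal S$ gives
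\begin{equation}\label{eq:Sigma}
\Sigma\le N(7+16\eps^2s).
\end{equation}

\emph{Lower estimate for $U\ge0$.} Let $x$ be the indicator vector of the $k\in\mathcal S$ with $k>N-2m$. It has between $31m/32$ and $m$ ones. Write $Qx=y_1+y_2$, where $y_1$ is the part in the first $N-2m$ positions. By \eqref{eq:corner}, $\|y_1\|\le\eps\sqrt{2m}$. Hence $|\one^TU_0y_1|\le\eps N$ by \eqref{eq:tau}.

The vector $f=U_0y_2$ agrees with $Ux$ at the indices $i>N-2m$. At the other indices $Bf$ vanishes, so there $f(i)=\one^Tf/N$. Using $U\ge0$ we obtain
\[
\one^Tf=\frac N{2m}\sum_{i>N-2m}(Ux)(i)\ge\frac N{2m}\sum_kU_{kk}\,x(k)\ge\frac{31\sqrt3}{128}N\ge\frac5{12}N .
\]
Thus $\sum_kt_kx(k)\ge N/6$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:Sigma2}
\Sigma\ge N^2/(36m).
\end{equation}

\emph{Lower estimate for arbitrary signs.} Put $j=\lceil\log_2(4s+1)\rceil$. If $\sqrt2\,\eps j>1/4$, then $s\ge2^{1/(6\eps)}/10$ and the first claim holds. Otherwise restrict $Q$, $\tau$ and $t=Q^T\tau$ to the first $N-m$ indices. Divide these indices into at most $4s+1$ intervals such that each element of $\mathcal D$ is an interval by itself.

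Halve the list of intervals repeatedly. This writes the part of $Q$ outside the diagonal blocks as a sum of at most $j$ matrices. Each of them consists of submatrices of corners $Q_{12}$, lying in disjoint rows and columns. By \eqref{eq:corner} this part has norm at most $1/4$. From \eqref{eq:tau} we get $\|\tau\|^2\ge3N^2/(4m)$ and $\|\tau_{\mathcal D}\|^2\le N^2/(32m)\le\|\tau\|^2/16$. Therefore
\[
\|t_{\mathcal D}\|\le\sqrt{5/4}\,\|\tau_{\mathcal D}\|+\|\tau\|/4\le0.6\,\|\tau\| .
\]
Since $\|t\|^2\ge\frac34\|\tau\|^2$, we find $\Sigma\ge\|\tau\|^2/3$. So \eqref{eq:Sigma2} holds again.

Combining \eqref{eq:Sigma} and \eqref{eq:Sigma2} gives $n=O(s+\eps^2s^2)$, that is, $s\ge c\min\{n,\sqrt n/\eps\}$. Finally, $\eps\le1/(6\log_2n)$ implies $2^{1/(6\eps)}\ge n$.
\end{proof}

\subsection{Factors with entries of both signs}

For fixed $\eps$, the proof of Theorem \ref{th:lower} leaves signed factors one way out. A nearly orthogonal triangular $Q$ may collect the small entries of many columns in a few columns. We now show that this can be done for every symmetric M-matrix.

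In this subsection $\eps,\gamma\in(0,1)$ are fixed, constants may depend on them, and $n$ is large. We put
\[
s=n^\gamma,\qquad\sigma=n^{\gamma^2}.
\]
The letter $\omega$ stands for a quantity of size $e^{O(\sqrt\ell)}=n^{o(1)}$, not always the same. A matrix $X$ is \emph{tame} if $\|\,|X|\,\|\le\omega$. Submatrices of tame matrices are tame, and so are sums and products of boundedly many tame matrices.

\begin{lemma}\label{le:sparse}
Let $\eta>0$ be constant, and let $X$ be tame with at most $m$ rows and columns. There is a tame $\tilde X$, vanishing wherever $X$ does, with $\|X-\tilde X\|\le\eta$ and $\nnz\tilde X\le m\omega$.
\end{lemma}

\begin{proof}
Let $a=1+\|\,|X|\,\|$. Apply the Neumann series of $a^{-1}\left[\begin{smallmatrix}0&|X|\\|X|^T&0\end{smallmatrix}\right]$ to $\one$. This gives positive vectors $x,y$ with $|X|y\le ax$ and $|X|^Tx\le ay$. Keep each entry independently with probability
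\[
p_{ij}=\min\Big\{1,\ \beta|X_{ij}|\Big(\frac{x(i)}{y(j)}+\frac{y(j)}{x(i)}\Big)\Big\},
\]
and divide it by $p_{ij}$. The expected number of kept entries is at most $2\beta am$. The terms with $p_{ij}<1$ have size at most $1/\beta$, and both sums of their second moments have norm at most $a/\beta$. Let $\beta$ be a large constant times $a\ell$. Apply Theorem \ref{th:bern} to $X$ and to $|X|$, and Markov's inequality to the number of entries.
\end{proof}

The next lemma provides the triangular rotation.

\begin{lemma}\label{le:rot}
For every constant $\eta>0$ there are constants $p\in\mathbb N$ and $\zeta>0$ with the following property. Let $Y\in\R^{r\times k}$ be tame, with $\|Y\|\le1$ and with columns of squared norm at most $\zeta/\ell$. Append $p$ groups of $r$ zero columns to $Y$. Then the columns can be ordered so that each new group is an interval, and there is a tame unit upper triangular $Q$ such that
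\begin{enumerate}
\item[(a)] $\|Q^TQ-I\|\le\eta$ and $\nnz Q\le(k+r)\omega$;
\item[(b)] the diagonal block of $Q$ on each new group is the identity;
\item[(c)] the $k$ columns of $YQ$ outside the new groups form a matrix of norm at most $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p$ be large and $\alpha=\pi/\ln p$. In this proof $O(\alpha)$ denotes a term whose norm is at most an absolute constant times $\alpha$. Define the strictly upper triangular matrix $X$ of order $2p$ by
\[
X_{ij}=\frac{(-1)^{i+1}\alpha}{j-i}\quad\text{if $j-i$ is positive and odd},
\]
and $X_{ij}=0$ otherwise. Its absolute row and column sums give $\|X\|\le\pi+\alpha$. The entries of $X+X^T$ with $i$ odd and $j$ even are $\alpha/(j-i)$, and those with $j-i$ even vanish. By Hilbert's inequality the matrix $[1/(j-i)]_{i\ne j}$ has norm at most $\pi$. Hence $\|X+X^T\|\le\pi\alpha$.

Let $o$ and $e$ be the normalized indicator vectors of the odd and the even positions. We have $\sum_{j\le i}(2j-1)^{-1}=\frac12\ln i+O(1)$ and $p^{-1}\sum_{i\le p}\ln^2(p/i)=O(1)$, with absolute constants. Therefore
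\begin{equation}\label{eq:oe}
o^TX=\frac\pi2e^T+O(\alpha),\qquad e^TX=-\frac\pi2o^T+O(\alpha).
\end{equation}

Approximating $(t+\alpha^2)^{-1/2}$ uniformly, choose a polynomial $f$ with
\[
f(t)\ge\tfrac12,\qquad tf(t)^2\le1,\qquad(1-tf(t)^2)\sqrt t\le\alpha\qquad(0\le t\le1).
\]
Put $V=f(YY^T)Y$ and $\Theta=(VV^T)^{1/2}\preceq I$. Assign the columns of $V$ independently and uniformly to $p$ groups, and let $V_i$ be $\sqrt p$ times the matrix of group $i$. If $\zeta$ is small enough, Theorem \ref{th:bern} yields an assignment with $\|V_iV_i^T-\Theta^2\|\le\alpha$ for all $i$. Place one new group after each of these groups, and set
\[
W=\diag(V_1,I_r,V_2,I_r,\dots,V_p,I_r),\qquad Z=W^T(X\otimes I_r)W .
\]
The matrix $Z$ is tame and strictly block upper triangular. So $Z^{2p}=0$, and $\exp(Z)$ is tame. Since $Z+Z^T=O(\alpha)$, the singular values of $\exp(tZ)$ are $1+O(\alpha)$ for $|t|\le1$.

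Let $P_o=(o^T\otimes I_r)W$ and $P_e=(e^T\otimes I_r)W$. Then $P_o$ is $V$ with the zero columns inserted, and $P_e$ vanishes outside the new groups. By \eqref{eq:oe},
\[
P_oZ=\frac\pi2\Theta^2P_e+O(\alpha),\qquad P_eZ=-\frac\pi2P_o+O(\alpha).
\]
Hence $P(t)=\cos(\pi t\Theta/2)P_o+\Theta\sin(\pi t\Theta/2)P_e$ satisfies $P'=PZ+O(\alpha)$. It follows that $P_o\exp(Z)=P(1)+O(\alpha)$. Multiply by $f(YY^T)^{-1}$, which commutes with $\Theta$ and has norm at most $2$. Outside the new groups we obtain
\[
Y\exp(Z)=\cos(\pi\Theta/2)\,Y+O(\alpha)=O(\alpha),
\]
by the choice of $f$ and because $\cos(\pi t/2)\le2(1-t^2)$ on $[0,1]$. Finally, obtain $Q-I$ from $\exp(Z)-I$ by Lemma \ref{le:sparse} with error $\alpha$, and take $p$ large enough.
\end{proof}

Repeated rotations turn a matrix of the form $G+FY$, with sparse $G$ and $F$, into one that is nearly sparse.

\begin{lemma}\label{le:rec}
Let $i\in\mathbb N$ and $\eta>0$ be constants. Let $G\in\R^{n\times k}$ and $F\in\R^{n\times r}$, and let $Y\in\R^{r\times k}$ be tame with $\|Y\|=O(1)$, where $k,r\le m<s^i$. Suppose that a supply of spare vectors is given, each with at most $b$ nonzeros, $b\ge1$. Then one can append $O(m/s)$ spare columns to $G$ and as many zero columns to $Y$, order the columns, and find a unit upper triangular $Q$ and a matrix $\tilde Y$ with
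\[
\|Q^TQ-I\|\le\eta,\qquad\|YQ-\tilde Y\|\le\eta,\qquad\nnz(GQ+F\tilde Y)\le\sigma^{2i}\nu ,
\]
where $\nu=\nnz G+s^2\nnz F+mb$.
\end{lemma}

\begin{proof}
We use induction on $i$. For $i=1$ take $Q=I$ and $\tilde Y=Y$. Let $i>1$, and let $\eta'$ be a small constant. By Lemma \ref{le:sparse}, $Y$ is within $\eta'$ of a tame matrix $Y_1+Y_2$ with at most $m\omega$ nonzeros. Here $Y_1$ holds the rows with at most $s^2$ nonzeros, and $Y_2$ holds the other $r'\le m\omega/s^2$ rows. The matrix $G_1=G+FY_1$ has at most $\nu$ nonzeros. If $r'=0$ we are done.

Divide the columns into at most $\gamma^{-2}+2$ classes, within each of which one plus the number of nonzeros of a column of $G_1$ varies by a factor at most $\sigma$. We want to apply Lemma \ref{le:rot} to the $r'$ rows of $Y_2$ in each class, after rescaling by a constant, with error $\eta'$. First set aside the columns of $Y_2$ that are too long for that lemma. There are $O(r'\ell)$ of them, since the squared Frobenius norm of $Y_2$ is $O(r')$. Then set aside every class with fewer than $r'$ remaining columns.

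Apply Lemma \ref{le:rot} to the other classes, and fill the new columns of $G_1$ with spare vectors. Let $Q_1$ be the direct sum of the resulting matrices and of the identity on the columns set aside. A class of $k'\ge r'$ columns contributes at most $k'\omega$ nonzeros to $Q_1$. By the definition of the classes,
\[
\nnz(G_1Q_1)\le\sigma\omega\nu .
\]

Let $Y_3$ be the part of $Y_2Q_1$ in the new groups and in the columns set aside. Then $\|Y_2Q_1-Y_3\|\le(\gamma^{-2}+2)\eta'$. The matrix $Y_3$ is tame and of bounded norm. It is supported on $r'\le m/s$ rows and on $O(1)$ intervals of $O(r'\ell)\le m/s$ columns each.

On each interval apply the induction hypothesis to $G_1Q_1$, $Y_3$ and the $r'$ relevant columns of $F$. Use $m/s$ in place of $m$, and errors that sum to at most $\eta'$. This reorders each interval and inserts new columns into it. The matrix $Q_1$, extended by the identity, stays upper triangular, because its diagonal block on each interval is the identity. Assemble the results into $Q_2$ and $\tilde Y_3$, using the identity and zero, respectively, outside the intervals. Put
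\[
Q=Q_1Q_2,\qquad\tilde Y=Y_1Q+\tilde Y_3 .
\]
Both error bounds hold if $\eta'$ is small in terms of $\eta$ and $\gamma$. The matrix $GQ+F\tilde Y=G_1Q_1Q_2+F\tilde Y_3$ has $O(\sigma^{2i-2}\sigma\omega\nu)\le\sigma^{2i}\nu$ nonzeros. We have used $O(r'+m/s^2)=O(m/s)$ spare vectors.
\end{proof}

\begin{theorem}\label{th:signed}
For all $\eps,\gamma\in(0,1)$ there is a constant $C(\eps,\gamma)$ with the following property. After a symmetric permutation, every symmetric non-singular M-matrix $B$ of order $n$ has a real upper triangular $U$ with
\[
\|U^TBU-I\|\le\eps,\qquad\nnz U\le C(\eps,\gamma)\,n^{1+\gamma}.
\]
The same holds for symmetric singular irreducible M-matrices, with $\diag(I,0)$ in place of $I$.
\end{theorem}

\begin{proof}
By scaling and \eqref{eq:border} we may assume that $B$ is dominant. As $\gamma$ is arbitrary, it suffices to reach $O(n^{1+10\gamma})$ nonzeros. Let $\eta$ be a small absolute multiple of $\eps$.

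\emph{Step 1: blocks.} In a symmetric dominant matrix select each index with probability $\eta/2$. Then drop an index if the absolute off-diagonal sum of its row within the selection exceeds $\eta$ times its diagonal entry. By Markov's inequality, a fraction at least $\eta/4$ of all indices remains on average; compare \cite[Lemma 5.2]{LPS}. Eliminate a remaining set of at least this size and repeat with the Schur complement. This gives blocks $N_1,\dots,N_\Lambda$ with $\Lambda=O(\ell)$, which we place in this order.

Let $E_j=N_1\cup\dots\cup N_{j-1}$. In this proof we put, for $v\in N_j$,
\[
h_v=u_{E_j\cup\{v\},v},\qquad c_v=c_{E_j\cup\{v\},v}.
\]
Then $\sum_{v\in N_j}h_v\le\one$, since these are probabilities of disjoint events. For a scalar function $\chi$ let $H_j[\chi]$ have the columns $\chi(h_v)/\sqrt{c_v}$, $v\in N_j$, and let $H[\chi]=[H_1[\chi],\dots,H_\Lambda[\chi]]$. The matrix $H[t]^TBH[t]$ is block diagonal. Its blocks are the pivot blocks of the elimination, scaled to unit diagonal. So it is within $\eta$ of $I$.

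Let $a\ge0$ and $\chi(t)=(t-a)_+$. If $v'\ne v$ lies in the block of $v$ or an earlier one, then $\chi(h_{v'})$ vanishes at $v$. By Lemma \ref{le:cut}, the matrix $S=H[\chi]^TBH[\chi]$ thus has non-positive off-diagonal entries, and its diagonal entries are at most $1$. As $S$ is positive semidefinite, $x^TSx\le2\|x\|^2-|x|^TS|x|\le2\|x\|^2$. For the hat function
\[
\psi_a(t)=2\min(t,a)-\min(t,2a)=t-2(t-a)_++(t-2a)_+
\]
it follows that
\begin{equation}\label{eq:global}
\|H[\psi_a]\|_B\le4\sqrt2 .
\end{equation}

We also need a bound within one block. Let $g_i\ge0$ be supported in $E_j$, with $[g_i]_{E_j}\le a_i$ and $\sum_ig_i\le b\one$. Then $\sum_i|g_i^TBg_k|\le ba_k$. By the Schur test with the vector $(\sqrt{a_i})$, the matrix $G$ with columns $g_i/\sqrt{a_i}$ satisfies
\begin{equation}\label{eq:gram}
\|\,|G^TBG|\,\|\le b .
\end{equation}

If $|N_j|<s$, we take $U_j=H_j[t]$ as the columns of $U$ in this block and put $Q_j=I$. These columns have at most $sn$ nonzeros. In Steps 2 to 4 let $|N_j|\ge s$.

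\emph{Step 2: sampling the small entries.} Write $H_j[t]=G_j+T_j$ with $T_j=H_j[\psi_{1/s}]$. Column $v$ of $G_j$ vanishes where $h_v\le1/s$, so $\nnz G_j\le sn$. With $J=\lceil1/\gamma\rceil$ split
\[
\psi_{1/s}=\chi_1+\dots+\chi_J,\qquad\chi_i=\psi_{s^{-i}}-\psi_{s^{-i-1}}\quad(i<J),\qquad\chi_J=\psi_{s^{-J}} .
\]
The vector $g=\chi_i(h_v)$ is supported in $E_j$. It satisfies $0\le g\le s^{-i}\one$ and, by Lemma \ref{le:cut}, $[g]_{E_j}\le6c_v$. Hence $\|g\|_B^2\le6s^{-i}c_v$. For $i<J$ it vanishes where $h_v\le s^{-i-1}$.

Let $F_j^0=[H_j[\chi_1],\dots,H_j[\chi_J]]$. Keep each column of $H_j[\chi_i]$ independently with probability $p_i=\ell^4s^{-i}$, divide it by $\sqrt{p_i}$, and collect the kept columns in $F_j$. Then $\E\nnz F_j\le J\ell^4sn$. By Markov's inequality, Theorem \ref{th:bern} with \eqref{eq:global}, and Lemma \ref{le:chern}, there is an outcome with
\begin{gather}
\nnz F_j=O(\ell^4sn),\qquad\sum_{\text{kept }(i,v)}\chi_i(h_v)/p_i\le3\cdot\one,\notag\\
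\big\|B^{1/2}\big(F_jF_j^T-F_j^0(F_j^0)^T\big)B^{1/2}\big\|\le\xi,\qquad\xi=O(\ell^{-3/2}).\label{eq:frame}
\end{gather}
Apply \eqref{eq:gram} to the kept vectors $\chi_i(h_v)/p_i$, with weights $6c_v/p_i$, together with the vectors $\psi_{1/s}(h_v)$, with weights $6c_v$. This gives
\begin{equation}\label{eq:abs}
\big\|\,\big|[F_j,T_j]^TB\,[F_j,T_j]\big|\,\big\|\le24 .
\end{equation}
Let $F$ consist of all the $F_j$ side by side. Since $\Lambda\xi\le1$ for large $n$, \eqref{eq:global} and \eqref{eq:frame} show that $\|F\|_B\le C_2$, where $C_2\ge1$ depends only on $\gamma$.

\emph{Step 3: coefficients.} Put $\hat F=B^{1/2}F_j/5$ and $\hat T=B^{1/2}T_j/5$. Then $\|\hat F\|\le1$, and $\hat T\hat T^T\preceq J(\hat F\hat F^T+\xi I)$ by \eqref{eq:frame}. Define polynomials $R$ of degree $d$ and $P$ by
\[
R(\sin^2\theta)=\frac{\sin((2d+1)\theta)}{(2d+1)\sin\theta},\qquad P(t)=\frac{1-R(t)}t .
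\]
The polynomial $(2d+1)\,t\,R(t^2)$ is a Chebyshev polynomial up to sign. So the absolute values of the coefficients of $P$ sum to $e^{O(d)}$. On $[0,1]$ we have $|R|\le1$ and $tR(t)^2\le d^{-2}$. Markov's inequality for derivatives of polynomials gives $|P|\le2d^2$ there.

Let $Y_j=P(\hat F^T\hat F)\hat F^T\hat T$. Then $\hat T-\hat FY_j=R(\hat F\hat F^T)\hat T$, and hence
\[
\|T_j-F_jY_j\|_B^2\le25J(d^{-2}+\xi),\qquad\|Y_j\|^2\le4J(1+\xi d^2).
\]
Take $d$ to be a large constant times $\sqrt\ell$, rounded up. Then $\|T_j-F_jY_j\|_B\le\eta/\sqrt\Lambda$ and $\|Y_j\|=O(1)$. By \eqref{eq:abs}, $\|\,|Y_j|\,\|\le e^{O(d)}$, so $Y_j$ is tame.

\emph{Step 4: rotation.} At least half of the columns of $G_j$ have at most $b=2sn/|N_j|$ nonzeros. Declare each of them spare with probability $s^{-1/2}$. By Chebyshev's inequality and Lemma \ref{le:chern}, there is an outcome with at least $s^{-1/2}|N_j|/4$ spare columns and with $\sum_{v\text{ spare}}\psi_{1/s}(h_v)\le O(s^{-1/2})\one$. By \eqref{eq:gram}, the spare columns of $T_j$ form a matrix of $B$-norm $O(s^{-1/4})$. Set the spare columns of $Y_j$ to zero. We still have
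\[
\|T_j-F_jY_j\|_B\le2\eta/\sqrt\Lambda .
\]

Apply Lemma \ref{le:rec} to the other columns, with $m=J|N_j|$, $i=J+1$ and error $\eta/C_2$. There are enough spare columns. Extend the resulting $Q_j$ by the identity and $\tilde Y_j$ by zero on the unused ones, and put
\[
U_j=G_jQ_j+F_j\tilde Y_j .
\]
This matrix has $O(\sigma^{2J+2}\ell^4s^3n)$ nonzeros. It vanishes in the rows of later blocks, and in the rows of $N_j$ it equals $\diag(c_v^{-1/2})\,Q_j$.

\emph{Step 5: assembly.} With the orderings obtained inside the blocks, $U=[U_1,\dots,U_\Lambda]$ is upper triangular. Since $\sigma^{2J+2}\le n^{6\gamma}$, it has $O(n^{1+10\gamma})$ nonzeros. For the blocks treated in Step 4,
\[
U_j-H_j[t]\,Q_j=(F_jY_j-T_j)Q_j+F_j(\tilde Y_j-Y_jQ_j).
\]
Placed side by side, the first terms have $B$-norm at most $4\eta$. The second terms form the product of $F$ and a block diagonal matrix of norm at most $\eta/C_2$. So $\|U-H[t]\diag(Q_1,\dots,Q_\Lambda)\|_B\le5\eta$. As $H[t]^TBH[t]$ and all $Q_j^TQ_j$ are within $\eta$ of the identity, the theorem follows.
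\end{proof}

The constant $C(\eps,\gamma)$ from this proof is very large. For $\gamma<1/2$, Theorem \ref{th:lower} shows that it must grow at least exponentially in $1/\eps$. We do not know whether Theorem \ref{th:signed} extends to non-symmetric matrices. We also leave open the exponent for signed factors when $\eps$ tends to zero more slowly than $1/\log n$.

\section{Examples}

The first example states what the upper bound means for Markov chains.

\begin{example}
Let $P$ be an irreducible stochastic matrix of order $n+1$, and let $A=I-P^T$. Take the factors of Corollary \ref{co:upper} and let $D^-=\diag(I,0)$. By \eqref{eq:border}, the matrix $UD^-LA$ is similar to $\diag(L_BBU_B,0)$. So zero is a simple eigenvalue, and all other eigenvalues lie within $\eps$ of $1$. The iteration
\[
x_{j+1}=x_j-UD^-LAx_j
\]
leaves the last component unchanged. If that component is nonzero, it converges to a nonzero multiple of the stationary vector, with asymptotic factor at most $\eps$. One step costs $O(\nnz A+\eps^{-1}n^{3/2}\ell^{9/2})$ operations. Neither bound deteriorates for nearly decomposable chains.
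\end{example}

The matrix in Theorem \ref{th:lower} is dense. The second example shows that this is not the cause of the lower bound.

\begin{example}
Let $\eps=1/12$ and $A=I-\frac1N\one\one^T$ of order $N=n+1$. By \cite{BSS} there is a graph Laplacian $A'$ with $O(n)$ nonzeros and $(1-\eps)A\preceq A'\preceq(1+\eps)A$. Order $A'$ arbitrarily, and let $B'$ and $B$ be the leading blocks of $A'$ and $A$. If $\|U^TB'U-I\|\le\eps$, then $\|U^TBU-I\|\le1/4$. So every non-negative triangular factor of accuracy $\eps$ for $A'$ has at least $cn^{3/2}$ nonzeros. This includes the FSAI factor for every pattern. Corollary \ref{co:upper} attains this size up to logarithms, while Theorem \ref{th:signed} gives a signed factor of the same accuracy with $n^{1+o(1)}$ nonzeros.
\end{example}

\end{document}
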